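\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A One-Step Convergence Analysis of Gradient Descent\\ with Proportional Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The gradients of a deep network can be far larger or far smaller than the weights they modify. LARS~\cite{lars} and PercentDelta~\cite{percent} respond by tying the length of each step to the size of the weights. For a single layer and an objective $f:\R^n\to\R$, the LARS update is
\begin{equation}\label{eq:lars}
w_{k+1}=w_k-\eta_k\frac{\|w_k\|}{\|\nabla f(w_k)\|}\nabla f(w_k),
\end{equation}
where the norm is Euclidean and $\eta_k>0$. If the gradient vanishes, we set $w_{k+1}=w_k$.

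Gitman, Dilipkumar and Parr~\cite{gdp} studied this update for a strongly convex $f$ with $L$-Lipschitz gradient and minimizer $w^*$. Their main result, Theorem~2, concerns a small fixed learning rate $\eta$ and iterates with $\|w_j\|\ge M_2>0$. It gives
\begin{equation}\label{eq:source}
\min_{1\le j\le k}f(w_j)-f(w^*)\le\frac{C_1}{k\eta}+\eta^2C_2,
\qquad
C_1=\frac{LM_1\|w_0-w^*\|^2}{2M_2},\quad
C_2=\frac{L(\|w^*\|+M_1)^2}{2},
\end{equation}
where $M_1\ge\sup_{j\ge0}\|w_j-w^*\|$. Hence $O(1/\epsilon^{1.5})$ steps suffice for accuracy $\epsilon$. (We quote $C_1$ from the last line of their proof. Their statement omits the factor $\|w_0-w^*\|^2$, and Section~\ref{sec:constant} deals with that version.)

The difficulty is that the step length grows with the iterate. The argument in~\cite{gdp} therefore spends a lemma and a theorem on showing that $M_1$ is finite, and only then adds up estimates along the trajectory.

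In this note we obtain~\eqref{eq:source} from a single step: \emph{the first one that makes little progress towards $w^*$}. Because it makes little progress, it is taken at a nearly optimal point. Because it is the first, that point is no farther from $w^*$ than $w_0$ is, so no boundedness theorem is needed. The proof takes one paragraph. It applies to every convex function with Lipschitz gradient and a minimizer, allows any $\eta>0$, and replaces $M_1$ by $\|w_0-w^*\|$.

\section{Related Work}

Update~\eqref{eq:lars} is a normalized gradient method with step lengths $h_k=\eta_k\|w_k\|$. The standard analysis of such methods is due to Shor~\cite{shor} and Nesterov~\cite[Section 3.2]{nesterov}. In the form given by Grimmer~\cite{grimmer}, it shows for convex $f$ with $L$-Lipschitz gradient that
\begin{equation}\label{eq:shor}
\min_{0\le j<k}f(w_j)-f(w^*)\le\frac L2\left(\frac{\|w_0-w^*\|^2+\sum_{j<k}h_j^2}{2\sum_{j<k}h_j}\right)^2 .
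\end{equation}
Levy~\cite{levy} and Orabona~\cite{orabona} treat averaged iterates, and Takezawa and Gorbunov~\cite{last} treat the last iterate. To use~\eqref{eq:shor} for LARS, one must still bound the $h_j$ from above. The nonconvex analysis of LARS by You et al.~\cite{lamb} avoids this issue by replacing the weight norm with a function of it that is bounded above and below. The shortest route to a rate for~\eqref{eq:lars} that we can assemble from earlier results is the boundedness theorem of~\cite{gdp} followed by~\eqref{eq:shor}.

Our ingredients are classical. The observation that a squared distance cannot keep dropping by a fixed amount underlies Shor's theorem on constant step lengths~\cite{shor} and the finite-time estimates of Nedi\'c and Bertsekas~\cite{nedic}. See~\cite{gorbunov} for a recent use. We combine smoothness with convexity as in~\cite{gdp}, and Corollary~\ref{cor} borrows the projection argument behind~\eqref{eq:shor}. What we add is that choosing the first slow step also controls the length of a proportional update, which removes the boundedness part of the analysis.

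Section~\ref{sec:1d} shows the idea in one dimension, and Section~\ref{sec:general} states the general results. Theorems are numbered as in~\cite{gdp} and proved in the Appendix.

\section{Analysis in one dimension}\label{sec:1d}

\subsection{Slow steps on a quadratic}

Take $f(w)=\frac12(w-a)^2$ with $a>0$, and let $0<\eta\le\frac1{10}$. A step of length $h=\eta|w|$ taken at distance $r>0$ from $a$ ends at distance $|r-h|$. It lowers the squared distance by
\[
r^2-(r-h)^2=h(2r-h).
\]
Unless $h$ is tiny, this can be small only if $r$ is not much larger than $h/2$. A slow step thus certifies that the current point is already good.

A lower bound on $h$ is needed here. As observed in~\cite{gdp}, a start $w_0<0$ gives $w_k=(1-\eta)^kw_0\to0$, and the optimum is never approached. We therefore keep the hypothesis $\|w_j\|\ge M_2$.

\subsection{The constant in the rate}\label{sec:constant}

The same function shows why $C_1$ carries the factor $\|w_0-w^*\|^2$. From $w_0=2a$ the iterates remain in $[(1-\eta)a,2a]$, so we may take $L=1$, $M_1=a$ and $M_2=a/2$. Without the factor, the right side of~\eqref{eq:source} at $k=1$ would be at most $1/\eta+0.02a^2$. But $f(w_0)\ge f(w_1)\ge0.32a^2$, so that bound fails for large $a$.

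One can also read the statement in~\cite{gdp} as allowing $M_1$ to be any sufficiently large bound on the distances. Theorem~\ref{th:fixed} covers this reading too, since it gives the inequality exactly as printed there once $M_1\ge\max\{\|w_0-w^*\|,\|w_0-w^*\|^3\}$.

\section{Convex functions with Lipschitz gradient}\label{sec:general}

From now on $f:\R^n\to\R$ is convex, has $L$-Lipschitz gradient, and attains its minimum $f^*$ at some point $w^*$. The only facts we use without proof are the standard inequalities
\begin{equation}\label{eq:basic}
0\le f(y)-f(x)-\inner{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\end{equation}
Write
\[
g_k=\nabla f(w_k),\qquad h_k=\eta_k\|w_k\|,\qquad r_k=\|w_k-w^*\|,\qquad R=r_0,\qquad B=\|w^*\|+R .
\]
When $g_k\ne0$, put $u_k=g_k/\|g_k\|$ and $v_k=\inner{u_k}{w_k-w^*}$. Expanding the square of $w_k-w^*-h_ku_k$, and using the left inequality of~\eqref{eq:basic}, we get respectively
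\begin{equation}\label{eq:step}
r_k^2-r_{k+1}^2=h_k(2v_k-h_k),\qquad\qquad 0\le f(w_k)-f^*\le\|g_k\|\,v_k .
\end{equation}

\subsection{Boundedness of the iterates}

Nothing later depends on this subsection. We include it because the boundedness theorem of~\cite{gdp} also has a short proof. Consider the angle condition
\begin{equation}\label{eq:angle}
\inner{\nabla f(w)}{w-w^*}\ge c\,\|\nabla f(w)\|\,\|w-w^*\|\quad\text{for all }w,
\end{equation}
with $0<c\le1$. An $m$-strongly convex $f$ satisfies it with $c=m/L$, because the left side is at least $m\|w-w^*\|^2$ and $\|\nabla f(w)\|\le L\|w-w^*\|$. Conjecture~1 of~\cite{gdp} asserts it for convex $f$, so~\eqref{eq:angle} covers both cases considered there.

Under this condition a step of length $\eta r_k$ would contract the distance to $w^*$, and the true step length differs from $\eta r_k$ by at most $\eta\|w^*\|$. This gives the following.

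\begin{theorem}\label{th:bounded}
Assume~\eqref{eq:angle}, fix a learning rate $0<\eta<2c$, and let $q=\sqrt{1-2c\eta+\eta^2}<1$. Then $r_k\le\max\{R,\ \eta\|w^*\|/(1-q)\}$ for all $k$.
\end{theorem}

\subsection{Rate for a fixed learning rate}

The squared distance starts at $R^2$, so one of the first $k$ steps lowers it by at most $R^2/k$. Applying~\eqref{eq:step} to the earliest such step gives the main result.

\begin{theorem}\label{th:fixed}
Fix any learning rate $\eta>0$ and any $k\ge1$. If $\|w_j\|\ge M_2>0$ for all $j<k$, then
\[
\min_{1\le j\le k}f(w_j)-f^*\le\frac{LR^3}{2M_2}\cdot\frac1{k\eta}+\frac{LB^2}{2}\,\eta^2 .
\]
\end{theorem}

Since $R\le M_1$, this implies~\eqref{eq:source}. The same step also improves the $O(1/\epsilon^{1.5})$ rate of~\cite{gdp}, with the learning rate chosen there.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:fixed},
\[
\min_{0\le j<k}f(w_j)-f^*\le\frac L8\left(\frac{R^2}{k\eta M_2}+\eta B\right)^2 .
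\]
In particular, if $C_2\ge LB^2/2$ and $\eta=\sqrt{\epsilon/(3C_2)}$, the left side is less than $\epsilon$ as soon as $k\ge R^2\sqrt{LC_2}/(M_2\epsilon)$. Thus $O(1/\epsilon)$ steps suffice.
\end{corollary}

\begin{proof}
Take the index $i<k$ from the proof of Theorem~\ref{th:fixed}. If $g_i=0$, then $w_i$ is optimal. Otherwise the point $y=w^*+v_iu_i$ satisfies $\inner{g_i}{y-w_i}=0$, so~\eqref{eq:basic} gives
\[
f(w_i)\le f(y)\le f^*+\tfrac L2v_i^2 .
\]
The first claim follows from $v_i\ge0$, inequality~\eqref{eq:slow} and $h_i\le\eta B$. For the stated $\eta$ and $k$, the bound is at most
\[
\frac{LR^4}{4k^2\eta^2M_2^2}+\frac{L\eta^2B^2}{4}\le\frac{3\epsilon}{4}+\frac{\epsilon}{6}<\epsilon. \qedhere
\]
\end{proof}

\subsection{Convergence for a decaying learning rate}

For completeness we also prove the remaining theorem of~\cite{gdp}. We use the classical quasi-Fej\'er argument (see, for example,~\cite{alber}), which needs no strong convexity and gives convergence of the whole sequence.

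\begin{theorem}\label{th:decay}
If $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2<\infty$ and $\|w_k\|\ge M_2>0$ for all $k$, then $w_k$ converges to a minimizer of $f$.
\end{theorem}

\section{Discussion}

The proof of~\eqref{eq:source} in~\cite{gdp} has four stages. It establishes the angle condition, bounds the set of points from which a step moves away from $w^*$, follows the trajectory in and out of that set, and finally sums a one-step estimate over all iterations. The last stage also needs a repair: it replaces $\|g_k\|/\|w_k\|$ by an upper bound in front of $r_k^2-r_{k+1}^2$, and this difference can be negative (take $r<h/2$ in Section~\ref{sec:1d}). Using~\eqref{eq:shor} avoids the sign problem, but it still needs a boundedness theorem and adds a projection argument. The proof of Theorem~\ref{th:fixed} drops the first three stages and uses the one-step estimate only once.

The dropped stages are in fact unavailable in the generality of Theorem~\ref{th:fixed}. First, Conjecture~1 of~\cite{gdp} is false. The function $f(x,y)=x^2+\sqrt{1+y^2}$ is convex, has $2$-Lipschitz gradient, and is minimized only at $0$. At $w=(t,t^2)$ with $t>0$ we have $\inner{\nabla f(w)}{w}\le3t^2$ and $\|\nabla f(w)\|\,\|w\|\ge2t^3$, so~\eqref{eq:angle} fails for every $c>0$.

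Second, the iterates can be unbounded. On $\R^2$ let $H(w)=\|w\|$ for $\|w\|\ge1$ and $H(w)=(1+\|w\|^2)/2$ otherwise, and set $f(x,y)=H(x,y)-y$. Since $\nabla H$ is the projection onto the unit disc, $f$ is convex with $1$-Lipschitz gradient. Its minimizers form the ray $x=0$, $y\ge1$. Given any $\eta>0$, the intermediate value theorem provides $\theta\in(0,\pi/3)$ with $\sin2\theta=\eta\cos(3\theta/2)$. At $\rho(\sin\theta,\cos\theta)$ with $\rho\ge1$, the normalized gradient is $(\cos\frac\theta2,-\sin\frac\theta2)$. By the choice of $\theta$, the next iterate is
\[
\rho\left(\sin\theta-\eta\cos\tfrac\theta2,\ \cos\theta+\eta\sin\tfrac\theta2\right)=\lambda\rho\,(-\sin\theta,\cos\theta),
\qquad \lambda=1+\frac{\eta\sin(\theta/2)}{\cos\theta}>1 .
\]
By symmetry, $w_k=\lambda^k((-1)^k\sin\theta,\cos\theta)$ is a LARS trajectory. It admits no finite $M_1$, and the right side of~\eqref{eq:shor} tends to infinity along it. Theorem~\ref{th:fixed} still applies, with $M_2=1$. Since $f(w_k)\to\infty$ here, the best iterate in that theorem cannot be replaced by the last.

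Finally, the proofs of Theorem~\ref{th:fixed} and Corollary~\ref{cor} use $M_2$ only at one iterate, which lies within $R$ of $w^*$. If $R<\|w^*\|$, both results therefore hold with $M_2=\|w^*\|-R$ and no assumption on the trajectory.

\section{Conclusion}

The fixed-rate guarantee for proportional updates follows from the first slow step alone. The argument needs neither strong convexity, nor a small learning rate, nor bounded iterates, and one more inequality improves the rate from $O(1/\epsilon^{1.5})$ to $O(1/\epsilon)$. Like the theory in~\cite{gdp}, it concerns exact gradients and a single layer, without momentum.

\begin{thebibliography}{99}

\bibitem{percent} S.~Abu-El-Haija. Proportionate gradient updates with PercentDelta. arXiv:1708.07227, 2017.

\bibitem{alber} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Mathematical Programming}, 81, 1998.

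\bibitem{gdp} I.~Gitman, D.~Dilipkumar, and B.~Parr. Convergence analysis of gradient descent algorithms with proportional updates. arXiv:1801.03137, 2018.

\bibitem{gorbunov} E.~Gorbunov, N.~Tupitsa, S.~Choudhury, A.~Aliev, P.~Richt\'arik, S.~Horv\'ath, and M.~Tak\'a\v{c}. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. arXiv:2409.14989, 2024.

\bibitem{grimmer} B.~Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM Journal on Optimization}, 29, 2019. arXiv:1712.04104.

\bibitem{levy} K.~Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{nedic} A.~Nedi\'c and D.~P. Bertsekas. Convergence rate of incremental subgradient algorithms. In \emph{Stochastic Optimization: Algorithms and Applications}. Kluwer, 2001.

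\bibitem{nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{orabona} F.~Orabona. Normalized gradients for all. arXiv:2308.05621, 2023.

\bibitem{shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{last} Y.~Takezawa and E.~Gorbunov. Last-iterate convergence rate of normalized gradient descent under H\"older smoothness. arXiv:2610.06070, 2026.

\bibitem{lars} Y.~You, I.~Gitman, and B.~Ginsburg. Large batch training of convolutional networks. arXiv:1708.03888, 2017.

\bibitem{lamb} Y.~You, J.~Li, S.~Reddi, J.~Hseu, S.~Kumar, S.~Bhojanapalli, X.~Song, J.~Demmel, K.~Keutzer, and C.-J. Hsieh. Large batch optimization for deep learning: training BERT in 76 minutes. arXiv:1904.00962, 2019.

\end{thebibliography}

\section*{Appendix}

The three proofs are independent of one another.

\medskip\noindent
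\textbf{Theorem~\ref{th:bounded}.} \textit{Assume~\eqref{eq:angle}, fix $0<\eta<2c$, and let $q=\sqrt{1-2c\eta+\eta^2}<1$. Then $r_k\le\max\{R,\ \eta\|w^*\|/(1-q)\}$ for all $k$.}

\begin{proof}
If $g_k=0$, then $r_{k+1}=r_k$. Otherwise $v_k\ge cr_k$ and $|h_k-\eta r_k|\le\eta\|w^*\|$, so
\[
r_{k+1}\le\|w_k-w^*-\eta r_ku_k\|+\eta\|w^*\|
=\sqrt{r_k^2-2\eta r_kv_k+\eta^2r_k^2}+\eta\|w^*\|
\le qr_k+\eta\|w^*\| .
\]
The bound follows by induction.
\end{proof}

\medskip\noindent
\textbf{Theorem~\ref{th:fixed}.} \textit{Fix $\eta>0$ and $k\ge1$. If $\|w_j\|\ge M_2>0$ for all $j<k$, then}
\[
\min_{1\le j\le k}f(w_j)-f^*\le\frac{LR^3}{2M_2}\cdot\frac1{k\eta}+\frac{LB^2}{2}\,\eta^2 .
\]

\begin{proof}
Let $i\ge0$ be the first index with $r_i^2-r_{i+1}^2\le R^2/k$. It exists and is less than $k$, since otherwise $r_k^2<0$. All earlier steps moved closer to $w^*$, so $r_i\le R$. Hence $\|g_i\|\le LR$ and $\eta M_2\le h_i\le\eta B$. If $g_i=0$, then $w_{i+1}=w_i$ is optimal. Otherwise the identity in~\eqref{eq:step} gives
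\begin{equation}\label{eq:slow}
v_i-\frac{h_i}2\le\frac{R^2}{2k\eta M_2}.
\end{equation}
By~\eqref{eq:basic}, $f(w_{i+1})\le f(w_i)-h_i\|g_i\|+\frac L2h_i^2$, and by~\eqref{eq:step}, $f(w_i)-f^*\le\|g_i\|v_i$. Therefore
\[
f(w_{i+1})-f^*\le\|g_i\|(v_i-h_i)+\frac L2h_i^2
\le\|g_i\|\frac{R^2}{2k\eta M_2}+\frac L2h_i^2
\le\frac{LR^3}{2k\eta M_2}+\frac L2\eta^2B^2. \qedhere
\]
\end{proof}

\medskip\noindent
\textbf{Theorem~\ref{th:decay}.} \textit{If $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2<\infty$ and $\|w_k\|\ge M_2>0$ for all $k$, then $w_k$ converges to a minimizer of $f$.}

\begin{proof}
We may assume that no $g_k$ vanishes. By~\eqref{eq:step},
\[
r_{k+1}^2\le r_k^2+h_k^2\le r_k^2+2\eta_k^2\left(r_k^2+\|w^*\|^2\right).
\]
Thus step $k$ multiplies $r_k^2+\|w^*\|^2$ by at most $1+2\eta_k^2$. These factors have a finite product, so the iterates are bounded and $\sum h_k^2<\infty$. Summing the identity in~\eqref{eq:step} now gives $\sum h_kv_k<\infty$, whereas $\sum h_k\ge M_2\sum\eta_k=\infty$. Hence there is a subsequence along which $v_k\to0$ and $w_k$ converges to a point $\bar w$. The inequality in~\eqref{eq:step} shows that $f(\bar w)=f^*$. We may therefore use $\bar w$ in place of $w^*$ above, which yields
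\[
\|w_t-\bar w\|^2\le\|w_k-\bar w\|^2+\sum_{j\ge k}h_j^2\qquad\text{for all }t\ge k .
\]
The right side tends to $0$ along the subsequence, so $w_t\to\bar w$.
\end{proof}

\end{document}
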